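# IMAGE DENOISING NEAR SMOOTH EDGES: THE PRICE OF A GRIDDED DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary boundary fragment with an edge of Hölder smoothness $\gamma>1$ is observed with Gaussian noise at the $n$ points of a regular grid in $[0,1]^d$. We study the minimax width of the band around the edge outside which the pixels can be classified correctly. For $d=2$ and $\gamma\le2$, Polzehl and Spokoiny [(2003) *Ann. Statist.* **31** 30–57] showed that this width agrees, up to logarithms, with the random design rate $n^{-\gamma/(\gamma+d-1)}$. We prove that, in every dimension, this agreement holds if and only if $\gamma\le2$. For $\gamma>2$ the grid loses at least a factor $\exp(c\log n/\log\log n)$ in the plane, and a power of $n$ when $d\ge3$. For $2<\gamma\le4$ and all $d$ above a large absolute constant we determine the rate up to logarithms: it is $n^{-2\gamma/(4+\gamma(d-1))}$. The upper bound rests on a version of Minkowski's lattice point theorem for curved surfaces. The planar exponent for $\gamma>2$ remains open. We show that its equality with the random design exponent, for even one such $\gamma$, would imply the classical conjecture on small fractional parts of $\alpha u^2$.

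*AMS subject classifications.* Primary 62G05; secondary 62H35, 11J54, 11P21.

*Key words and phrases.* Edge estimation, gridded design, minimax rate, geometry of numbers, quadratic inequalities.

## 1. Introduction

Away from its edges, a piecewise constant image can be restored by local averaging. The difficult pixels are those next to an edge. The basic question is how close to the edge a pixel may lie and still be assigned to the correct region.

For random and jittered designs the answer comes from the minimax theory of Korostelev and Tsybakov (1993). An edge of smoothness $\gamma$ in dimension $d$ can be located uniformly with accuracy
$$\rho_n=(n^{-1}\log n)^{\gamma/(\gamma+d-1)}.$$
Related results are in Mammen and Tsybakov (1995) and Li and Ghosal (2017). Actual images are recorded on a grid. There the edge itself cannot be located uniformly to better than the grid step, since a flat edge can move between two rows without changing the data. Global accuracy for pixel data has been studied by Hall and Raimondo (1998) and Donoho (1999).

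Polzehl and Spokoiny (2003) observed that this obstruction disappears if the image has to be restored only at the grid points. For $d=2$ and $1<\gamma\le2$ they showed, using continued fractions, that the band of unreliable pixels has width of order $\rho_n$, far below the grid step. In this sense the grid is as informative as a random design. Their argument replaces the edge by its tangent and therefore ends at $\gamma=2$. As far as we know, the literature does not decide whether the conclusion extends to smoother edges.

We show that it does not, for any $\gamma>2$ and any $d\ge2$. A curved edge can pass through one pixel and stay abnormally far from all pixels nearby. For three-dimensional images, for instance, no amount of smoothness brings the width below $n^{-2/3}$, while the exponent of $\rho_n$ tends to 1. We then find the rate which replaces $\rho_n$ when $2<\gamma\le4$ and $d$ is sufficiently large.

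Our model is as follows. Let $d\ge2$, $s=d-1$ and $n=N^d$. The pixels are the points $x=(x',x_d)$ of $\{1/N,\dots,1\}^d$, and we observe
$$Y_x=f_g(x)+\sigma\xi_x,\qquad f_g(x)=\mathbf 1(x_d\le g(x')),$$
with independent standard normal $\xi_x$ and known $\sigma>0$. Let $\ell$ be the largest integer less than $\gamma$. The edge $g$ belongs to the class $\Sigma(\gamma,P)$ of functions $[0,1]^s\to[1/4,3/4]$ whose derivatives of orders $1,\dots,\ell$ are bounded by $P>0$, those of order $\ell$ being $(\gamma-\ell)$-Hölder with constant $P$.

To avoid effects of the frame we classify only the *inner* pixels, those with $x'\in[1/4,3/4]^s$. The *minimax width* $\psi_n$ is the infimum of all $\psi$ for which some estimator $\hat f$ satisfies
$$\sup_{g\in\Sigma(\gamma,P)}\mathbf P_g\bigl(\hat f(x)\ne f_g(x)\text{ for some inner }x\text{ with }|x_d-g(x')|\ge\psi\bigr)\le n^{-1}.\tag{1.1}$$

Both the upper and the lower bounds come from one principle. A pixel can be classified when any two admissible edges that pass on opposite sides of it also disagree at many other pixels. We therefore have to know how closely a smooth surface through one lattice point must approach further lattice points.

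Section 2 describes the estimator and Section 3 states the statistical results. Section 4 presents the lattice point theorem. Section 5 lists what remains open, and Section 6 contains the proofs.

We write $|\cdot|$ for the Euclidean norm and $\|t\|$ for the distance from $t$ to $\mathbb Z$. The notation $a\lesssim b$ means $a\le Cb$. In the statistical statements, constants depend only on $d,\gamma,P,\sigma$, and $N$ is sufficiently large.

## 2. Estimation procedure

A *window* is a set of pixels of the form
$$W=\{x:\ |x'-z|\le h,\ \ p_-(x')<x_d\le p_+(x')\},$$
where $z\in\mathbb R^s$, $h>0$ and $p_\pm$ are polynomials of degree at most 3. Each of the three conditions defines a class of finite Vapnik–Chervonenkis dimension. Hence the family $\mathcal W$ of windows has at most $n^C$ members. Put $t_n^2=2\log(2n\,\#\mathcal W)$, so that $t_n^2\lesssim\log n$.

An edge $g\in\Sigma(\gamma,P)$ is *accepted* if
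$$\Bigl|\sum_{x\in W}(Y_x-f_g(x))\Bigr|\le\sigma t_n\sqrt{\#W}\qquad\text{for all }W\in\mathcal W.\tag{2.1}$$
By the union bound, the true edge is accepted with probability at least $1-n^{-1}$. Let $\hat g(x')$ be the midpoint of the supremum and the infimum of $g(x')$ over the accepted edges, or $1/2$ if there are none. The estimator is $\hat f=f_{\hat g}$.

Residual tests over families of windows are standard; see Davies and Kovac (2001) and Polzehl and Spokoiny (2003). We use this procedure only to establish what accuracy is possible.

## 3. Accuracy near an edge

### 3.1. The threshold at smoothness two

**THEOREM 3.1.** *Let $d\ge2$.*

(i) *If $1<\gamma\le2$, then $\psi_n\asymp\rho_n$, and $\hat f$ attains this rate.*

(ii) *If $\gamma>2$, then for some $c>0$,*
$$\frac{\psi_n}{\rho_n}\ge\begin{cases}\exp(c\log n/\log\log n),&d=2,\\ n^c,&d\ge3.\end{cases}$$

*Thus the grid attains the random design rate up to a power of $\log n$ if and only if $\gamma\le2$.*

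DISCUSSION. In the plane, part (i) is essentially the result of Polzehl and Spokoiny (2003), and its extension to all $d$ is easy. The new statement is (ii).

In each of our lower bounds for $\gamma>2$, the two competing images differ at exactly one pixel. These bounds therefore remain true if only one central pixel has to be classified, and if $n^{-1}$ in (1.1) is replaced by any sequence tending to zero.

### 3.2. Explicit lower bounds

**THEOREM 3.2.** *The following bounds hold.*

(i) *If $2<\gamma\le4$ and $d\ge2$, then $\psi_n\gtrsim n^{-2\gamma/(4+\gamma(d-1))}$.*

(ii) *If $\gamma>4$ and $d\ge2$, then $\psi_n\gtrsim N^{-3\gamma/(\gamma+2)}$.*

(iii) *If $d=3$, then $\psi_n\gtrsim N^{-2}=n^{-2/3}$ for every $\gamma>1$.*

DISCUSSION. Bounds (i) and (ii) exceed $\rho_n$ by a power of $n$ exactly when $d\ge4$. As $\gamma$ grows, the random design rate approaches $N^{-d}$. On a grid the width never falls below the cube of the grid step, whatever the dimension and the smoothness.

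### 3.3. The rate in high dimension

**THEOREM 3.3.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$ and $2<\gamma\le4$,*
$$n^{-2\gamma/(4+\gamma(d-1))}\lesssim\psi_n\lesssim(\log n)^5\,n^{-2\gamma/(4+\gamma(d-1))}.$$
*The upper bound is attained by $\hat f$.*

DISCUSSION. The exponent lies strictly between $2/(d+1)$, which tangent planes deliver, and the random design exponent $\gamma/(\gamma+d-1)$. Additional smoothness thus helps on a grid, but according to a different law. The constant $d_0$ produced by the proof is very large, and we have not computed it.

### 3.4. Relation with small fractional parts

For positive integers $j$ and $U$ put
$$\Theta_j(U)=U^j\max_p\ \min_{u\in\mathbb Z^j,\ 0<|u|_\infty\le U}\|p(u)\|,$$
where $p$ runs over the real quadratic forms in $j$ variables. Estimating $\Theta_1$ is the problem of Hardy and Littlewood (1914) on the minimum of $\|\alpha u^2\|$ over $1\le u\le U$. Heilbronn (1948) bounded this minimum by $U^{-1/2+o(1)}$, and Zaharescu (1995) by $U^{-4/7+o(1)}$. The conjectured bound is $U^{-1+o(1)}$, that is,
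$$\Theta_1(U)=U^{o(1)}.\tag{3.1}$$
To our knowledge it is open; see Baker (1986) for background.

**THEOREM 3.4.** *Let $\gamma>2$ and $d\ge2$. There is $\kappa>0$ such that, for $1\le U\le N^\kappa$,*
$$\psi_n\gtrsim\bigl(\Theta_{d-1}(U)/n\bigr)^{\gamma/(\gamma+d-1)}\qquad\text{if }d\in\{2,3\},\tag{3.2}$$
$$\psi_n\gtrsim\bigl(\Theta_1(U)/N^3\bigr)^{\gamma/(\gamma+2)}\qquad\text{if }\gamma>4.\tag{3.3}$$

*Consequently, each of the following statements would imply* (3.1):

(a) *$\psi_n\le n^{-\gamma/(\gamma+1)+o(1)}$ for $d=2$ and some $\gamma>2$;*

(b) *$\psi_n\le N^{-3\gamma/(\gamma+2)+o(1)}$ for some $d$ and some $\gamma>4$.*

DISCUSSION. In grid units an admissible edge has curvature $O(1/N)$, while the forms defining $\Theta_j$ are arbitrary. The proof shows how to embed an arbitrary form in an edge of small curvature. This becomes possible as soon as $\gamma>2$. Statement (b) explains why Theorem 3.3 ends at $\gamma=4$.

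## 4. A curved version of Minkowski's theorem

The upper bound in Theorem 3.3 follows from the next result.

**THEOREM 4.1.** *There are absolute constants $d_1$ and $c_0$ with the following property. Let $d=s+1\ge d_1$, let $T$ be large in terms of $d$, and let $\log T\le M\le T^{1/3}$. Let $\Lambda$ be a lattice in $\mathbb R^s\times\mathbb R$ with*
$$\det\Lambda\le T^2M^{-c_0}.$$
*Let $Q_2,Q_3$ be forms on $\mathbb R^s$ of degrees 2 and 3 with $|Q_2(X)|\le|X|^2$ and $|Q_3(X)|\le T^{-2}|X|^3$. Let $D$ be a polynomial of degree at most 3 with $D(0)=1$. Then at least $M$ points $(X,Z)\in\Lambda$ satisfy*
$$|X|\le T,\qquad|Z-Q_2(X)-Q_3(X)|+1\le M^4|D(X)|.\tag{4.1}$$

DISCUSSION. Take $D=1$ and $M=\log T$. Minkowski's theorem, applied in a box on which the surface is nearly flat, yields such points only when $\det\Lambda$ is bounded by a power of $\log T$. Theorem 4.1 allows determinants almost as large as $T^2$.

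The exponent 2 is optimal. For $\Lambda=(T^\epsilon\mathbb Z)^s\times2T^2\mathbb Z$, $Q_2=|X|^2$ and $Q_3=0$, the origin is the only solution. The weight $D$ is needed because two competing edges may cross, and pixels near the crossing do not separate them.

The closest earlier results known to us concern a fixed quadratic form on $\mathbb Z^d$. Davenport and Lewis (1972) showed that, in many variables, each large value of a positive form is close to its value at another integer point. Bentkus and Götze (1997, 1999) bounded the gaps between values. Here we need uniformity in the lattice and the form, with the best power of the determinant.

We adapt the multiplicative inequality of Bentkus and Götze to thin slabs. The rational case is treated by a reduction at bad primes in the spirit of Watson (1962). The cubic term is removed with the theorem of Birch (1957).

## 5. Conclusions and outlook

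The agreement between gridded and random designs holds exactly in the range where edges are locally approximated by hyperplanes. Beyond that range the accuracy is governed by Diophantine inequalities. The following questions are not settled here.

*Small dimensions.* For $\gamma>2$ and $d<d_0$ we prove that the grid is worse than a random design, but we do not find the exponent. In the plane we do not know whether the loss is a power of $n$.

*Very smooth edges.* For $\gamma>4$ we do not know whether Theorem 3.2(ii) is sharp in any dimension. By Theorem 3.4, a positive answer would prove (3.1).

*Computation and adaptation.* The estimator uses $\gamma$, $P$ and the grey levels, and we make no claim about its numerical cost.

## 6. Proofs

### 6.1. Proofs of Theorems 3.2 and 3.4

All lower bounds use the following two-point argument.

**LEMMA 6.1.** *Let $p$ be a polynomial on $\mathbb R^s$ of degree at most 4, with $p(0)=0$, whose coefficients of degree $j$ are $O(N^{1-j})$. Let $0<H\le N$ and $0<\varepsilon\le1/2$. Suppose that $\|p(m)\|<\varepsilon$ for at most $\nu\le\sigma^2\log n$ points $m\in\mathbb Z^s$ with $|m|_\infty\le H$. Then*
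$$\psi_n\gtrsim\min\{\varepsilon/N,\ (H/N)^\gamma\}.$$

PROOF. Let $x^0=(z,x_d^0)$ be a pixel nearest to the centre of the cube. Let $\varphi$ be smooth and supported in $[-1,1]^s$, with $0\le\varphi\le\varphi(0)=1$. Put $h=H/N$, $\psi=c\min\{\varepsilon/N,h^\gamma\}$ and
$$g_\pm(z+y)=x_d^0+\frac{p(Ny)}{bN}\pm\psi\varphi(y/h).$$
The polynomial $p(Ny)/N$ has bounded coefficients. So $g_\pm\in\Sigma(\gamma,P)$ if $b$ is a large fixed integer and $c<1/b$ is small. The two edges pass on opposite sides of $x^0$ at vertical distance $\psi$.

If the two images differ at the pixel $x^0+(m,l)/N$, then $|m|_\infty\le H$ and $|bl-p(m)|\le bN\psi<\varepsilon$. Hence they differ at no more than $\nu$ pixels. Under one of them, any estimator errs at $x^0$ with probability at least $\mathbf P(\xi>\sqrt\nu/(2\sigma))$, where $\xi$ is standard normal. This exceeds $n^{-1}$. $\square$

For an integer $B\ge1$ put $a=(1,B,\dots,B^{s-1})$. Reducing modulo $B,B^2,\dots$ in turn shows that
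$$a\cdot m\equiv0\pmod{B^s}\quad\text{implies}\quad m=0\ \text{ or }\ |m|_\infty\ge B.\tag{6.1}$$

We also record that
$$\Theta_1(U)\ge1/2,\qquad\Theta_2(U)\ge U/2.\tag{6.2}$$
Indeed, take a prime $q\in(U,2U]$. Use the form $u^2/q$, respectively $q^{-1}$ times a binary integer form with no nontrivial zero modulo $q$.

PROOF OF THEOREM 3.4. For (3.2), let $p_0$ be a form attaining $\Theta=\Theta_s(U)$, with coefficients in $[0,1]$, and put $\varepsilon_0=\Theta U^{-s}$. Define
$$B=\bigl\lfloor(\Theta N^{\gamma-1})^{1/(\gamma+s)}/U\bigr\rfloor,\qquad H=UB/4.$$
The condition $\gamma>2$ is equivalent to $(\gamma-1)/(\gamma+s)>1/(s+2)$. For small $\kappa$ we therefore have $B^{s+2}\ge N$, $H\le N$ and $U^3/B=o(\varepsilon_0)$.

Let $\Gamma$ be the matrix with columns $Be_i-e_{i+1}$, where $e_1,\dots,e_s$ are the unit vectors and $e_{s+1}=0$. Its columns satisfy the congruence in (6.1) and its determinant is $B^s$. So $\Gamma\mathbb Z^s$ is exactly the lattice defined by that congruence. Also $|\Gamma^{-1}m|_\infty\le2|m|_\infty/B$. Put
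$$p(m)=B^{-s}\bigl(a\cdot m+p_0(\Gamma^{-1}m)\bigr).$$
The quadratic coefficients of $p$ are $O(B^{-s-2})=O(1/N)$.

Suppose that $|m|_\infty\le H$ and $\|p(m)\|<\varepsilon_0/(2B^s)$. Then some integer $w\equiv a\cdot m\pmod{B^s}$ satisfies
$$|w+p_0(\Gamma^{-1}m)|<\varepsilon_0/2.$$
In particular $|w|\lesssim U^2$. We can write $m=\Gamma u+we_1$ with $u\in\mathbb Z^s$. Then $u=\Gamma^{-1}m+O(U^2/B)$, so that $|u|_\infty\le U$ and
$$|w+p_0(u)|<\varepsilon_0/2+O(U^3/B)<\varepsilon_0.$$
This forces $u=0$ and then $w=0$. Thus $m=0$. Lemma 6.1, with $\nu=1$ and $\varepsilon\asymp\Theta H^{-s}$, gives (3.2).

For (3.3), let $\alpha\in[0,1]$ attain $\Theta=\Theta_1(U)$, and put $\varepsilon_0=\Theta/U$. Define
$$q=\bigl\lfloor(\Theta N^{\gamma-1})^{2/(\gamma+2)}/U\bigr\rfloor,\qquad H^2=\frac{qU}{2s},\qquad p(m)=\frac{|m|^2}{q}-\frac{\alpha|m|^4}{q^3}.$$
Since $\gamma>4$, for small $\kappa$ we have $q\ge N$, $H\le N$ and $U^3/q=o(\varepsilon_0)$.

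Let $|m|_\infty\le H$, so that $y=|m|^2/q\le U/2$. Suppose that $|p(m)-u|<\varepsilon_0/(2q)$ for an integer $u$. Then $y=u+O(U^2/q)$, so $0\le u\le U$ and
$$\bigl||m|^2-qu-\alpha u^2\bigr|\le q|p(m)-u|+|y^2-u^2|<\varepsilon_0.$$
Again $u=0$, and then $m=0$. Lemma 6.1 with $\varepsilon\asymp\Theta H^{-2}$ gives (3.3).

The last assertion follows on taking $N=\lceil U^{1/\kappa}\rceil$. $\square$

PROOF OF THEOREM 3.2. For (i), take $B=\lceil N^{(4-\gamma)/(4+\gamma s)}\rceil$, $q=B^s$, $H^2=N/(2sq)$ and
$$p(m)=a\cdot m/q+|m|^2/N.$$
For $|m|_\infty\le H$ the second term is at most $1/(2q)$. By (6.1), $\|p(m)\|\ge\min\{1/(2q),B^2/N\}$ unless $m=0$. Since $\gamma>2$, Lemma 6.1 gives
$$\psi_n\gtrsim\min\{(B/N)^2,\ (Nq)^{-\gamma/2}\}\asymp n^{-2\gamma/(4+\gamma s)}.$$

Part (ii) is (3.3) with $U=1$.

For (iii), take a prime $q\equiv3\pmod4$ in $(N,2N]$. Apply Lemma 6.1 to $p(m)=(m_1^2+m_2^2)/q$ with $H=N$ and $\varepsilon=1/q$. $\square$

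### 6.2. Proofs of Theorems 3.1 and 3.3

*Lower bounds.* For Theorem 3.1(i), let $\nu=\sigma^2\log n$, $p(m)=a\cdot m/B^s$, $\varepsilon=B^{-s}$ and $H=B\nu^{1/s}/3$. By (6.1) there are at most $(2H/B+1)^s\le\nu$ exceptional points. Choose $B$ so that $H^{\gamma+s}\asymp\nu N^{\gamma-1}$. Lemma 6.1 then gives $\psi_n\gtrsim\rho_n$.

Theorem 3.1(ii) follows from Theorem 3.2 when $d\ge4$, and from (3.2) and (6.2) when $d=3$. For $d=2$ we use the familiar scarcity of squares modulo a number with many prime factors.

Let $q$ be the product of the first $j$ odd primes, with $j$ maximal subject to $q\le N^\kappa$. Then $j\gtrsim\log n/\log\log n$. Let $b$ be a uniformly random unit modulo $q$. If $r\ne0$ is divisible by exactly $i$ of the primes, then $bu^2\equiv r\pmod q$ is solvable with probability $2^{i-j}\le|r|2^{-j}$.

These probabilities sum to at most $1/2$ over $0<|r|\le2^{j/2-1}$. So for some $b$ none of these congruences is solvable. Moreover $bu^2\not\equiv0$ for $0<u<q$, because $q$ is squarefree. The form $bu^2/q$ therefore shows that
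$$\Theta_1(q-1)\ge2^{j/2-2},$$
and (3.2) gives the assertion.

The lower bound in Theorem 3.3 is Theorem 3.2(i).

*Upper bounds.* Let $\gamma\le4$. Suppose that the true edge is accepted, but $\hat f$ errs at an inner pixel $x^0=(z,x_d^0)$ at vertical distance at least $2\psi$ from it. By the definition of $\hat g$ there are accepted edges $g_1,g_2$ with
$$a_1=g_1(z)-x_d^0\ge\psi,\qquad a_2=x_d^0-g_2(z)\ge\psi.$$
We derive a contradiction for $\psi$ of the asserted order.

Let $p_i(y)$ be the Taylor polynomial of degree $\ell$ of $g_i(z+y)-x_d^0$. There is a constant $P_1\ge1$ such that its homogeneous part of degree $j\ge1$ is bounded by $P_1|y|^j$, and its remainder by $P_1|y|^\gamma$. Put
$$D=\frac{p_1-p_2}{a_1+a_2},\qquad p=p_1-a_1D=p_2+a_2D.$$
Then $D(0)=1$, $p(0)=0$, and $p$ is a convex combination of $p_1$ and $p_2$.

Let $h\le1/5$ and $\beta=P_1h^\gamma$. Consider the points $(y,y_d)\in N^{-1}\mathbb Z^d$ with
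$$|y|\le h,\qquad|y_d-p(y)|+\beta<\psi|D(y)|.\tag{6.3}$$
Each satisfies either $p_2+\beta<y_d\le p_1-\beta$ or $p_1+\beta<y_d\le p_2-\beta$. After translation by $x^0$, these conditions together with $|y|\le h$ define two windows. On them $f_{g_1}-f_{g_2}$ equals $1$ and $-1$, respectively. Subtracting the sums in (2.1) shows that each window has at most $4\sigma^2t_n^2$ pixels. Hence (6.3) has at most $8\sigma^2t_n^2$ solutions.

Fix $M\asymp\log n$ with $M>\max\{8\sigma^2t_n^2,\log n\}$. It suffices to produce $M$ solutions of (6.3).

If $\gamma\le2$, then $p$ is linear and $D$ is affine. We use van der Corput's form of Minkowski's theorem: a symmetric convex body in $\mathbb R^d$ contains at least $2^{-d}\mathrm{vol}/\det$ points of a lattice [Cassels (1959)]. For $h=(CM/n)^{1/(s+\gamma)}$, the body $\{|y|\le h,\ |y_d-p(y)|\le\beta\}$ thus contains $M$ pairs of opposite lattice points. Since $D(y)+D(-y)=2$, one point of each pair has $D\ge1$. It solves (6.3) with $\psi=3\beta\asymp\rho_n$. This proves Theorem 3.1(i).

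If $2<\gamma\le4$, let $s\ge\max\{d_1,2c_0\}$ and put
$$h=(M^{c_0}/n)^{2/(4+\gamma s)},\qquad T=h^{1-\gamma/2},$$
$$X=h^{-\gamma/2}y,\qquad Z=\bigl(y_d-\nabla p(0)\cdot y\bigr)/\beta.$$
The grid becomes a lattice of determinant at most $n^{-1}h^{-\gamma s/2-\gamma}=T^2M^{-c_0}$, and $|y|\le h$ becomes $|X|\le T$. Moreover
$$(y_d-p(y))/\beta=Z-Q_2(X)-Q_3(X),$$
where $|Q_2(X)|\le|X|^2$ and $|Q_3(X)|\le h^{\gamma/2}|X|^3$. We have $h^{\gamma/2}\le T^{-2}$ because $\gamma\le4$, and $n^c\le T\le n$ because $\gamma>2$.

Theorem 4.1 now gives $M$ solutions of (6.3) with
$$\psi=2M^4\beta\lesssim M^5n^{-2\gamma/(4+\gamma s)}.$$
This proves Theorem 3.3. $\square$

### 6.3. Values of a quadratic polynomial in a slab

It remains to prove Theorem 4.1. In Sections 6.3 and 6.4, $k\ge17$ is fixed, all constants depend only on $k$, and $L$ is large in terms of $k$. We write $e(t)=e^{2\pi it}$.

Given a 16-dimensional subspace $V\subset\mathbb R^k$, put
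$$K(R,J)=\{v+u:\ v\in V,\ |v|\le R,\ u\in\mathbb R^k,\ |u|\le J\}.$$
A quadratic polynomial $F$ with Hessian $H$ is called *$L$-regular* on $z+K(R,J)$ if $\log R\le L$ and the following conditions hold:

(R.1) $H$ has norm at most $L$, and $|v^\top Hv|\ge|v|^2/L$ for $v\in V$.

(R.2) $|F|\le LR^2$ on $z+K(R,J)$.

(R.3) $F(z)=0$, and the projection of $\nabla F(z)$ on $V$ has length at least $R/L$.

**LEMMA 6.2.** *There is a constant $C_1$ with the following property. Let $R\ge J\ge L^{C_1}$, $K=K(R,J)$, and let $F$ be $L$-regular on $z+K$.*

(i) *Either $z+K$ contains at least $R$ integer points with $|F|\le1$, or there are $t\in[L^{-C_1},L^{C_1}]$ and $G\in\mathbb Z[x]$ of degree at most 2 such that $|tF-G|\le L^{C_1}$ on $z+K$.*

(ii) *If $F$ is integer-valued on $\mathbb Z^k$ and $H$ has rank at least 6 modulo every prime, then $z+K$ contains at least $R$ integer zeros of $F$.*

PROOF. Take a basis $b_1,\dots,b_k$ of $\mathbb Z^k$ which is reduced with respect to $K$ [Cassels (1959)]. There are then integers $N_i$ with $J\lesssim N_i\lesssim R$ such that the box $\Pi=\{\sum y_ib_i:|y_i|\le N_i\}$ satisfies $cK\subset\Pi\subset K/2$.

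Let $z_1$ be an integer point nearest to $z$, and put $\mathcal B=z_1+(\Pi\cap\mathbb Z^k)$. Then $\mathcal B\subset z+K$ and $\#\mathcal B\asymp R^{16}J^{k-16}$. Write $\mathbf E$ for the mean over $\mathcal B$, and let
$$\theta(t)=\mathbf E\,e(tF).$$

*Step 1: large values of $\theta$ are rare.* Let $S_t$ be the set of $h\in4\Pi\cap\mathbb Z^k$ with $\|tb_i^\top Hh\|\le1/N_i$ for all $i$. Weyl differencing gives
$$|\theta(t)|^2\lesssim(\#\mathcal B)^{-2}\sum_{h\in2\Pi\cap\mathbb Z^k}\ \prod_i\min\{N_i,\|tb_i^\top Hh\|^{-1}\}.$$
As in Davenport (2005), divide the torus into cells with sides $1/N_i$. At most $\#S_t$ of the vectors $(tb_i^\top Hh)_i$ fall in any one cell. Hence
$$|\theta(t)|^2\lesssim L^k\,\#S_t/\#\mathcal B.\tag{6.4}$$

Let $\tau=t-t'>0$. By averaging, some translate of $S_{t'}$ meets $S_t$ in $\gtrsim\#S_t\#S_{t'}/\#\mathcal B$ points. Differences of these points belong to
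$$S'=\{h\in8\Pi\cap\mathbb Z^k:\ \|\tau b_i^\top Hh\|\le4/N_i\text{ for all }i\}.$$
For $h\in S'$ we have $\tau Hh\in\mathbb Z^k+\zeta$, where $|\zeta\cdot x|\lesssim1$ on $K$. So $|\zeta|\lesssim1/J$, and the projection of $\zeta$ on $V$ is $O(1/R)$.

Suppose that $\tau\le L^{-3}$, and put $R_1=\min\{R,1/(8L\tau)\}$. Cover $8\Pi$ by $O(\#\mathcal B/R_1^{16})$ translates of $K(R_1,1)$. Let $h,h'\in S'$ lie in the same translate. Then $|\tau H(h-h')|\le1/2$, and therefore $\tau H(h-h')=\zeta-\zeta'$.

Write $h-h'=v+u$ with $v\in V$ and $|u|\le2$, and take the scalar product of the last equation with $v$. By (R.1) we obtain $|v|\lesssim L/(\tau R)+L^2$. Consequently
$$\frac{\#S'}{\#\mathcal B}\lesssim\Bigl(\frac{L/(\tau R)+L^2}{R_1}\Bigr)^{16}\lesssim L^{48}\Bigl(\tau+\frac1{\tau R^2}\Bigr)^{16}.$$
Together with (6.4), this gives
$$|\theta(t)\theta(t')|\le L^C\bigl(\tau+(\tau R^2)^{-1}\bigr)^8.$$
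For $\tau>L^{-3}$ the same bound is trivial.

If $|\theta(t)|\ge\mu$ and $|\theta(t')|\ge\mu$, it follows that $\tau\ge\chi$ or $\tau\le(\chi R^2)^{-1}$, where $\chi=L^{-C}\mu^{1/4}$. Dividing $[-1,1]$ into intervals shorter than $\chi$, we get
$$\operatorname{meas}\{t\in[-1,1]:|\theta(t)|\ge\mu\}\le L^C\mu^{-1/2}R^{-2}.\tag{6.5}$$

*Step 2: large values force rationality.* Let $|\theta(t)|\ge\mu$, put $\delta=\mu^2L^{-k-1}$, and assume $J\ge\delta^{-C}$ with $C$ large. We claim that there are an integer $a$ and a polynomial $G\in\mathbb Z[x]$ of degree at most 2 such that
$$1\le a\le\delta^{-C},\qquad|atF-G|\le\delta^{-C}\quad\text{on }z+K.\tag{6.6}$$

We use Vinogradov's lemma [Tao (2012), Section 1.1]. Suppose that $\|l\alpha\|\le\epsilon$ for at least $\delta N_0$ integers $|l|\le N_0$, where $\epsilon$ and $1/N_0$ are below a small multiple of $\delta$. The lemma states that $\|a\alpha\|\lesssim\epsilon/(\delta^2N_0)$ for some positive integer $a\lesssim1/\delta$.

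By (6.4), $\#S_t\ge\delta\#\mathcal B$. So for each $j$ some line parallel to $b_j$ contains $\gtrsim\delta N_j$ points of $S_t$. Taking differences, we have $\|l\,tb_i^\top Hb_j\|\le2/N_i$ for $\gtrsim\delta N_j$ integers $|l|\le8N_j$. Write
$$tF\Bigl(z_1+\sum y_ib_i\Bigr)=\sum_{i\le j}\phi_{ij}y_iy_j+\sum_i\phi_iy_i+\phi_0.$$
Applying Vinogradov's lemma to each pair $i,j$ gives a common $a\le\delta^{-C}$ with $\|a\phi_{ij}\|\le\delta^{-C}/(N_iN_j)$.

Partition the range of each $y_i$ into progressions with difference $a$ and length of order $\delta^{C'}N_i$, where $C'$ is large. On each product of progressions the quadratic terms are constant modulo 1, up to an error $\mu/100$. On one such product, $e(\sum\phi_iy_i)$ therefore has mean at least $\mu/2$ in modulus. Summing the geometric series gives $\|a\phi_i\|\le\delta^{-C}/N_i$. Rounding the coefficients $a\phi_{ij}$, $a\phi_i$, $a\phi_0$ to integers proves (6.6).

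*Step 3: the main term.* For $1\le\Omega\le JL^{-2}$ put $\omega=\Omega/R^2$ and $w(t)=(1-|t|/\omega)_+$. We claim that
$$I=\int w(t)\theta(t)\,dt\ge L^{-C_2}R^{-2},\tag{6.7}$$
with $C_2$ independent of $\Omega$. Since
$$I=\omega\,\mathbf E\Bigl(\frac{\sin\pi\omega F}{\pi\omega F}\Bigr)^2,$$
it suffices to show that $|F|\le R^2/(2\Omega)$ on a proportion $L^{-C}/\Omega$ of $\mathcal B$.

Use the coordinates $x=z+Rv+Ju$, with $v\in V$ and $u\in V^\perp$. In them $F/R^2$ has coefficients $O(L)$, vanishes at 0, and has gradient of length at least $1/L$ there. Every line parallel to this gradient and within distance $cL^{-2}$ of 0 therefore contains a zero at distance $O(L^{-2})$ from 0. Around that zero, $|F|\le R^2/(4\Omega)$ on a segment of length $\gtrsim L^{-2}/\Omega$.

The union of these segments has volume at least $L^{-C}/\Omega$ in the new coordinates. Rounding $x$ to a nearest integer point leads into $\mathcal B$ and changes $F/R^2$ by $O(L/J)$. This proves (6.7).

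*Step 4: choice of parameters.* Put $\eta=L^{-C_2-1}R^{-2}$, so that $I\ge L\eta$. Integrating (6.5) shows that, for a suitable $\mu=L^{-C}$, the integral of $|\theta|$ over $[-1,1]\setminus\mathfrak M$ is at most $\eta$, where
$$\mathfrak M=\{t\in[-1,1]:|\theta(t)|\ge\mu\}.$$
Let $\Omega_1=L^C$ bound both $R^2\operatorname{meas}\mathfrak M$ and the quantity $\delta^{-C}$ in (6.6). Take $\Omega=\Omega_1^2L^{C_2+2}$, so that
$$(L\Omega_1/\Omega)\operatorname{meas}\mathfrak M\le\eta.\tag{6.8}$$
The constant $C_1$ is chosen last. Thus $J$ exceeds every fixed power of $L$ required in the argument.

For $t\in\mathfrak M$ let $E=atF-G$ be as in (6.6). Its Hessian $H_E$ is $O(\Omega_1/J^2)$. As a quadratic form on $V$ it is $O(\Omega_1/R^2)$.

*Step 5: proof of* (i). Suppose that the Hessian $H_G$ is nonzero for some $t\in\mathfrak M$. It is an integer matrix, so $a|t|L\ge1/2$. The second alternative then holds with $a|t|$ in place of $t$.

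Otherwise $atH=H_E$ for every $t\in\mathfrak M$, and (R.1) gives $|t|\lesssim L\Omega_1/R^2$. We use Selberg's minorant
$$\frac1{1-y^2}\Bigl(\frac{\sin\pi y}{\pi y}\Bigr)^2=\int_{-1}^1w_0(t)e(ty)\,dt,\qquad w_0(t)=1-|t|+\frac{\sin2\pi|t|}{2\pi}.$$
The left side is at most $\mathbf 1(|y|\le1)$. On $\mathfrak M$ we have $w_0-w=O(L\Omega_1/\Omega)$. By (6.8),
$$\mathbf E\,\mathbf 1(|F|\le1)\ge\int_{-1}^1 w_0\theta=I+O(\eta)\ge I/2.$$
Since $I\,\#\mathcal B\gtrsim L^{-C_2}R^{14}$, the first alternative holds.

*Step 6: proof of* (ii). Now $H$ is an integer matrix. Let $h_0$ be a nonzero entry of $H$, and for $t\in\mathfrak M$ let $g_0$ be the corresponding entry of $H_G$. The integer matrix $h_0H_G-g_0H$ is $O(L\Omega_1/J^2)$, so it vanishes. Hence $H_E=(at-g_0/h_0)H$. By (R.1), $t$ lies within $O(L\Omega_1/R^2)$ of a fraction with denominator at most $q_0=L\Omega_1$.

Consider the reduced fractions $b/q$ modulo 1 with $q\le q_0$. The arcs of radius $\omega$ around them are disjoint. On $\mathfrak M$ we have $\sum_{b/q}w(t-b/q)=1+O(L\Omega_1/\Omega)$, with arguments taken modulo 1. Therefore
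$$\mathbf E\,\mathbf 1(F=0)=\int_0^1\theta=\sum_{b/q}\int w(t)\,\theta(b/q+t)\,dt+O(\eta).$$

The function $e(bF/q)$ has period $2q$ in each variable. Let $S(b/q)$ be its mean over a period. For $|t|\le\omega$, a unit step in any $y_i$ changes $tF$ by $O(L\Omega/J)$. Splitting $\mathcal B$ into cubes of side $2q$ in the coordinates $y_i$ gives
$$\theta(b/q+t)=S(b/q)\theta(t)+O(qL\Omega/J).$$
The total error is $O(q_0^3L\Omega^2J^{-1}R^{-2})=O(\eta)$. So $\mathbf E\,\mathbf 1(F=0)=I\sum_{b/q}S(b/q)+O(\eta)$.

By differencing, $|S(b/q)|^2$ is at most the proportion of $h$ modulo $q$ with $Hh\equiv0$. The rank assumption and the Smith normal form bound this proportion by $q^{-6}$. The fraction $0/1$ contributes 1 to the sum, and the others contribute at most $\sum_{q\ge2}q^{-2}<2/3$ in modulus. Hence $\mathbf E\,\mathbf 1(F=0)\ge I/4$, which proves (ii). $\square$

### 6.4. Quadrics through a lattice point

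For a general $F$ the second alternative of Lemma 6.2(i) is a true obstruction. We now show that it is harmless when $F(0)=0$.

**LEMMA 6.3.** *There is a constant $C_3$ with the following property. Let $F(x)=Ax_k+F_0(x)$, where $L^{C_3}\le A\le e^L$ and $F_0$ is a quadratic polynomial with $F_0(0)=0$ and coefficients bounded by $L$. Suppose that the quadratic part of $F_0$ is at most $-|v|^2/L$ on a 16-dimensional subspace $V\subset\{x_k=0\}$. Let $D$ be a polynomial of degree at most 3 with $D(0)=1$. Then $K(L^{C_3}\sqrt A,L^{C_3})$ contains at least $L$ integer points with*
$$|F(x)|+1\lesssim|D(x)|.\tag{6.9}$$

PROOF. We use two scales $J_1<J_2$. Both are large fixed powers of $L$, chosen below. We then take $C_3$ so that $L^{C_3}\ge L^5J_2$.

Choose a linear map $S:\mathbb R^{16}\to V$ such that the quadratic part of $F_0$ at $Sv$ equals $-|v|^2$. Its singular values lie between $cL^{-1/2}$ and $L^{1/2}$. At scale $J\in\{J_1,J_2\}$ use the coordinates
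$$x=\sqrt{AJ}\,Sv+Ju,\qquad v\in\mathbb R^{16},\ u\in V^\perp.$$
Let $[\,\cdot\,]_J$ denote the largest modulus of a coefficient of a polynomial in these coordinates. With $F_\infty=u_k-|v|^2$ we have
$$[F/(AJ)-F_\infty]_J\lesssim L^{3/2}\sqrt{J/A}\le1/L.$$

*Step 1: removing $D$.* Suppose that $[D]_J\ge AJ$ at one of the two scales. Then $|D|\gtrsim AJ\gtrsim|F|+1$ on some ball of radius $c$ inside the unit ball of the new coordinates. That ball contains at least $L$ integer points $x$, and the lemma follows. So assume $[D]_J\le AJ$ at both scales.

In the space of polynomials of degree at most 3, fix a complement $\mathcal D$ to the multiples of $F_\infty$. It is also a complement to the multiples of $F/(AJ)$, with uniformly bounded projections. Hence
$$D=D_0F+D_1,$$
where $D_0$ is affine, $[D_0]_J\lesssim1$ and $D_1\in\mathcal D$. Since $F(0)=0$, we have $D_1(0)=1$.

A polynomial which vanishes on the piece $\{F_\infty=0,\ 1/2\le|v|\le1,\ |u|\le2\}$ of the paraboloid is a multiple of $F_\infty$. So the supremum over this piece is a norm on $\mathcal D$. By equivalence of norms, $|D_1|\ge c$ on a ball $B_J$ of radius $c$ centred on the piece. Every point of $B_J$ with $|F|\le1/L$ then satisfies (6.9). It suffices to find $L$ such integer points at one of the two scales.

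We shall use the following observation twice. Let $\tilde F$ be a quadratic polynomial with $[\tilde F-F]_J\le L^{-2}$. Moving the centre of $B_J$ by $O(1/L)$ in the coordinate $u_k$ gives a real zero $z$ of $\tilde F$. The bounds on $S$ then show that
$$L\tilde F\ \text{ is $L^4$-regular on }\ z+K(\sqrt{AJ}/L,\ J/L)\subset B_J.\tag{6.10}$$

*Step 2: passing to an integer equation.* Apply Lemma 6.2(i) to $LF$ at scale $J_2$. In its first alternative we are done.

Otherwise there are $t\in[L^{-C},L^C]$ and $G\in\mathbb Z[x]$ such that $E=F-G/t$ is bounded by $L^C$ on the set in (6.10). That set contains a ball of radius $L^{-2}$ in the new coordinates. Hence $[E]_{J_2}\le L^{C_4}$, where $C_4$ does not depend on the scales.

Replace $G$ by $G-G(0)$. Since $F(0)=0$, this just removes the constant term of $E$. Now set $J_2=L^{2C_4+4}J_1$. Passing from scale $J_2$ to scale $J_1$ multiplies each nonconstant coefficient by at most $(J_1/J_2)^{1/2}$. Therefore
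$$[E]_{J_1}\le L^{-2}.$$
By (6.10) with $\tilde F=G/t$, the polynomial $G$ is $L^C$-regular on a set
$$z+K(\sqrt{AJ_1}/L,\ J_1/L)\subset B_{J_1}.\tag{6.11}$$
Each zero of $G$ in this set has $|F|\le1/L$. It remains to find $L$ integer zeros.

*Step 3: removing bad primes.* Consider any integer-valued quadratic polynomial $G$ with $G(0)=0$ whose Hessian $H$ has rank at least 16. Let $\Delta(G)$ be the greatest common divisor of the $16\times16$ minors of $H$. For our $G$ we have $1\le\Delta(G)\le L^C$.

Suppose that $H$ has rank at most 5 modulo a prime $p$. The identity
$$G(x+y)=G(x)+G(y)+x^\top Hy$$
shows that $G$ is additive modulo $p$ on the lattice $\{x:Hx\equiv0\bmod p\}$. So $G\equiv0\pmod p$ on a sublattice $U\mathbb Z^k$ whose index divides $p^6$.

The polynomial $G'(y)=G(Uy)/p$ is again integer-valued and vanishes at 0. Its Hessian $H'$ satisfies $H=p\,U^{-\top}H'U^{-1}$. By Jacobi's identity, all minors of $U^{-1}$ lie in $p^{-6}\mathbb Z$. The Cauchy–Binet formula therefore shows that
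$$p^{16-12}\Delta(G')\ \text{ divides }\ \Delta(G).$$

Hence repetition of this step must stop, and the product $q$ of the primes used is at most $L^C$. We end with an integer-valued polynomial $G^*(y)=G(Uy)/q$ whose Hessian has rank at least 6 modulo every prime. Here $|\det U|\le q^6$. Taking $U$ in Hermite normal form, we may assume that $U$ and $U^{-1}$ have norms at most $L^C$.

Let $\upsilon$ be the norm of $U$. Consider the slab centred at $U^{-1}z$, with subspace $U^{-1}V$ and with the two radii of (6.11) divided by $\upsilon$. The map $U$ takes this slab into (6.11). On it $G^*$ is $L^C$-regular, with $C$ independent of $J_1$.

Choose $J_1$ to be a sufficiently large power of $L$. Lemma 6.2(ii) then supplies at least $L$ integer zeros. $\square$

### 6.5. Proof of Theorem 4.1

By Birch (1957) there is an absolute constant $r$ such that every rational cubic form in $r$ variables vanishes on a 16-dimensional subspace. The same holds for real forms, by approximation and compactness of the Grassmannian. Fix $k=4r+1$.

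*Step 1: flat vectors.* Call a nonzero $(X,Z)\in\Lambda$ *flat* if $|X|\le\sqrt T$, $|Z|\le1$ and $|Q_2(X)|\le1$. Suppose that a flat vector exists. Its multiples $j(X,Z)$ with $1\le j\le16M$ have $|jX|\le T$, and at them the left side of the second inequality in (4.1) is $O(M^3)$. The identity
$$1=D(0)=4D(jX)-6D(2jX)+4D(3jX)-D(4jX)$$
shows that one of these four values has modulus at least $1/15$.

Using $j\le4\lceil M\rceil$, with the bound $16M$ above replaced by $16\lceil M\rceil$, we obtain at least $M$ distinct solutions of (4.1). We may therefore assume that there is no flat vector. In particular, all nonzero vectors of $\Lambda$ are longer than 1.

*Step 2: short vectors and one tall vector.* Let $\lambda>1$ be the $(k-1)$th successive minimum of $\Lambda$, and put $L=\max\{\lambda,M\}$. Choose independent lattice vectors $z_1,\dots,z_{k-1}$ of length at most $L$.

Let $c_1$ be a large absolute constant, put $c_0=2c_1+1$, and assume $s\ge k+c_0$. We claim that there is $z_k=(X_k,Z_k)\in\Lambda$ with
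$$|X_k|\le L,\qquad L^{c_1}\le A:=|Z_k|\le T^2L^{-c_1}.\tag{6.12}$$

Let $\mathcal N(y)$ be the number of lattice points in the cylinder $\{|X|\le\lambda/3,\ |Z|\le y\}$. A slice of this cylinder of height $\lambda/4$ has diameter less than $\lambda$. Its lattice points therefore lie in an affine subspace of dimension at most $k-2$, and they are 1-separated. Hence
$$\mathcal N(L^{c_1})\lesssim L^{c_1}\lambda^k.$$
On the other hand, van der Corput's theorem gives
$$\mathcal N(T^2L^{-c_1})\ge c(d)\lambda^sM^{c_0}L^{-c_1}\ge c(d)L^{c_1+1}\lambda^k.$$
Since $L\ge\log T$ is large, the second count exceeds the first. This proves (6.12), and it shows that $T\ge L^{c_1}$.

For $x\in\mathbb R^k$ write $(X(x),Z(x))=\sum x_iz_i$.

*Step 3: a curved subspace.* Consider the form $Q_2(X(x))$ on $\{x_k=0\}=\mathbb R^{4r}$. Its eigenvalues are $O(L^2)$. We claim that at least $2r$ of them have modulus at least $L^{-12}$.

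Suppose not. The unit eigenvectors of these eigenvalues, together with $Z(x)$, give at most $2r$ linear forms. They take values $O(L^5)$ on the integer points of $[0,L^4]^{4r}$, of which there are at least $L^{16r}$. Their joint range is covered by $O(L^{14r})$ cubes of side $L^{-2}$.

By the pigeonhole principle, some nonzero integer $x$ with $|x|_\infty\le L^4$ makes all these forms at most $L^{-2}$ in modulus. Then
$$|Q_2(X(x))|\lesssim L^2L^{-4}+L^{-12}L^8,\qquad|Z(x)|\le1,\qquad|X(x)|\lesssim L^5.$$
This is a flat vector, contrary to our assumption. The claim follows.

Among these eigenvalues, $r$ have the same sign. By the choice of $r$, the span of their eigenvectors contains a 16-dimensional subspace $V$ on which $Q_3(X(x))$ vanishes identically.

*Step 4: conclusion.* Put $F(x)=\pm\bigl(Z(x)-Q_2(X(x))\bigr)$, with the sign that makes the quadratic part negative on $V$. Replacing $z_k$ by $-z_k$ if necessary, we may assume that the coefficient of $x_k$ in $F$ is $A$.

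For large $c_1$, Lemma 6.3 applies to $F$ and $D(X(x))$ with $L^{12}$ in place of $L$. It gives at least $M$ integer points $x=v+u$ with
$$v\in V,\qquad|v|\le L^C\sqrt A,\qquad|u|\le L^C,\qquad|F(x)|+1\lesssim|D(X(x))|.$$
The constants $C$ here and below do not depend on $c_1$. Since $Q_3(X(v))=0$, (6.12) gives, for large $c_1$,
$$|X(x)|\le L^C\sqrt A\le T,\qquad|Q_3(X(x))|\le L^CA\,T^{-2}\le1.$$
So the corresponding points of $\Lambda$ satisfy (4.1).

These lattice points are distinct. If the difference $y$ of two of the integer points had $\sum y_iz_i=0$, the last coordinate would give $A|y_k|\le L^C\sqrt A$. By (6.12) this forces $y_k=0$. Then $y=0$, because $z_1,\dots,z_{k-1}$ are independent. $\square$
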